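\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\var}{\operatorname{var}}
\newcommand{\nega}{\operatorname{neg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\e}{\mathrm{e}}
\title{Nearly Optimal Robustness of Non-negative Sparse Recovery\\
at Nearly Minimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zarucha and Jung showed that the non-negative least residual robustly recovers
all non-negative $S$-sparse vectors in $\R^N$ from $M=2S+1$ measurements, without
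an upper bound for the amplification of noise. They also showed that every matrix
has amplification at least $\exp(R/2-\mathcal O(1))$, where
$R=1+\frac SM\ln\frac NS$. Here it is proven that for every $\eta\in(0,1]$ and
every $M\geq(2+\eta)S$ some matrix has amplification at most
$\exp(R(\eta^{-1}\ln 3R)^C)$, with an absolute constant $C$. Thus, for fixed
$\eta$, the logarithm of the optimal amplification is determined up to a
polylogarithm of itself in this whole range.
\end{abstract}

\section{Introduction}
A non-negative $S$-sparse vector $x\in\R^N$ can be estimated from $y=Ax+e\in\R^M$
by minimizing $\norm{Az-y}_1$ over $z\geq0$. This decoder, the non-negative least
residual, is a linear program without parameters. Its error is at most
$2\norm e_1/\tau(A)$, where the robustness constant is
\[
 \tau(A):=\inf\left\{\frac{\norm{Av}_1}{\norm v_1}:
 v\neq0\text{ has at most $S$ negative entries}\right\},
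\]
and this is optimal up to the factor $2$ \cite[Theorem~2.2]{ZJ}. The complexity
constant $\tau_\kappa$ is the supremum of $\tau(A)$ over all $M\times N$ matrices
whose columns have $\ell_1$-norm at most one.

Zarucha and Jung proved that $\tau_\kappa>0$ if and only if $M\geq\min\{2S+1,N\}$
\cite[Theorem~3.7]{ZJ}. Their criterion for $\tau(A)>0$, the signed kernel
condition, has precursors in \cite{DT,KDXH}. Their packing argument
\cite[Theorem~5.2]{ZJ} implies for $N>4S$ that
\begin{equation}\label{eq:packing}
 \tau_\kappa\leq2\left(\exp\left(\frac S{2M}\ln\frac N{4S}\right)-1\right)^{-1}.
\end{equation}
For $M\in\mathcal O(S)$ this only forces the amplification $1/\tau(A)$ to be a
power of $N/S$.

The earlier constructions are far from this. Null space properties give constant
amplification, but need $M$ of order $S\ln(\e N/S)$ \cite{KJ,PBJ}. For
$\mathcal O(S)$ low-pass Fourier measurements, Morgenshtern and Cand\`es \cite{MC}
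obtain the amplification $C(S)(N/S)^{2S}$, and they show that an exponent of order
$S$ is necessary in their model. Bangachev, Bresler, Kogan and Polyanskiy
\cite{BBKP} study the closely related margin with which every $S$ out of $N$
vectors can be separated from the others. They obtain roughly $(2N)^{-2S}$ in
dimension $2S+1$, the optimal margin in dimension $\mathcal O(S\ln(\e N/S))$, and
an inverse polynomial margin in dimension $\mathcal O(S^2)$.

In this work the statement $\tau_\kappa>0$ is replaced by an estimate that almost
meets \eqref{eq:packing}. Theorem~\ref{thm:main} gives
\[
 \frac R2-C\ \leq\ \ln\frac1{\tau_\kappa}\ \leq\ R\left(\frac{\ln3R}{\eta}\right)^C
 \quad\text{for all }M\geq(2+\eta)S,\quad\text{where }R:=1+\frac SM\ln\frac NS .
\]
The right inequality is the new one. No additional factor depending on $S$ or $N$
is lost, either in the amplification or in the number of measurements. For
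$M=\lceil(2+\eta)S\rceil$ the exponent $2S$ drops to a power of $\ln\ln(N/S)$, see
Table~\ref{tab}. The factor $(\ln3R)^C$ is not removed here.

\begin{table}[ht]
\centering
\caption{Noise Amplification of the Non-negative Least Residual
(fixed $\eta$, large $N/S$)}
\label{tab}
\begin{tabular}{|c|c|c|}\hline
measurements & amplification & reference\\\hline
$2S+1$ & finite & \cite{ZJ}\\\hline
$\mathcal O(S)$ & $C(S)(N/S)^{2S}$ & \cite{MC}\\\hline
$\mathcal O(S\ln(\e N/S))$ & $\mathcal O(1)$ & \cite{PBJ}\\\hline
$(2+\eta)S$ & $(N/S)^{(\ln\ln(N/S))^{\mathcal O(1)}}$ & this work\\\hline
$S(\ln\ln(N/S))^{\mathcal O(1)}$ & $\mathcal O(\sqrt{N/S})$ & this work\\\hline
\end{tabular}
\end{table}

The construction borrows several known ideas. Moments are passed up a binary tree
as in the fast multipole method \cite{GR}, and they are controlled by the sign
polynomials of the theory of Chebyshev systems \cite{KS}. Subtrees are counted
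instead of supports as in model-based compressed sensing \cite{BCDH}. Expanders
are used as in \cite{BGIKS}, and the induction follows a heavy path in the sense
of \cite{ST}. The main new ingredient is the transform of Section~\ref{sec:skc},
which summarizes a vector with $k/2$ negative entries by about $k$ numbers and
loses only a quasi-polynomial factor per level of the tree.

\section*{Notation}
The symbol $\norm\cdot$ denotes the $\ell_1$-norm and the induced operator norm,
and $\dist$ refers to this norm. The letter $C$ denotes absolute constants that
may change from line to line. The coordinates of $\R^D$ are numbered
$0,\dots,D-1$. The projection onto the first $n$ of them is $\Pi_n$, and its range
is identified with $\R^n$.

Let $\var(v)$ be the number of sign changes of $v$ after deleting its zeros, and
let $\nega(v)$ be \emph{twice} the number of its negative entries. Then
$\var(v)\leq\nega(v)$. Each of these two functions is called a \emph{cost}. A cost
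$c$ satisfies, for the concatenation $(v,v')$,
\begin{equation}\label{eq:cost}
 c(v)+c(v')\leq c(v,v')\leq c(v)+c(v')+1,\qquad
 \min\{c(v),c(-v)\}\leq\#\operatorname{supp}(v).
\end{equation}
The cost $\nega$ is additive. Matrices are padded with zero rows when needed.

\section{Compression with Sparse Random Matrices}
The first lemma is a standard consequence of expansion.

\begin{Lemma}[Hashing]\label{lem:hash}
Let $t\leq P$, $d\geq8$ and $n\geq2^9t(\e P/t)^{8/d}$ be positive integers. There
are $E_1,\dots,E_d\in\{0,1\}^{n\times P}$, each with a single one per column, such
that the stacked matrix $E:=\frac1d(E_r)_{r\leq d}$ satisfies
\[
 \norm{x|_T}\leq\tfrac12\norm{x|_{T^c}}+2\norm{Ex}
 \quad\text{for all }x\in\R^P\text{ and }\#T\leq t .
\]
\end{Lemma}
\begin{proof}
Place the ones independently and uniformly. A given set of $i\leq2t$ columns meets
fewer than $\frac78di$ rows of $E$ with probability at most $2^{di}(i/n)^{di/8}$.
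This happens for some such set with probability at most
\[
 \sum_{i=1}^{2t}\left(\frac{\e P}i\left(\frac{2^8i}n\right)^{d/8}\right)^i
 \leq\sum_{i=1}^{2t}2^{-i}<1 .
\]
By \cite[Theorem~13.11]{FR}, if all sets of $i\leq2t$ columns meet at least
$(1-\vartheta)di$ rows and $\vartheta<\frac16$, then
$\norm{x|_T}\leq\frac{2\vartheta}{1-4\vartheta}\norm{x|_{T^c}}
+\frac1{1-4\vartheta}\norm{Ex}$. Take $\vartheta=\frac18$.
\end{proof}

In the next lemma it is important that $P/n$ may be exponential in $Q$.

\begin{Lemma}[Compression of Few Subspaces]\label{lem:compress}
Let $\eta\in(0,1]$, $Q\geq2/\eta$, $n\in\mathbb N$ and $P\leq2^Qn$. Let at most
$Q^n$ subspaces of $\R^P$ be given, each of dimension at most $n$ and supported on
at most $Qn$ coordinates. Then there is a matrix $G$ with
$b:=\lceil(1+\eta)n\rceil$ rows and $\norm G\leq1$ such that
$\norm{Gx}\geq Q^{-C/\eta}\norm x$ on all these subspaces.
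\end{Lemma}
\begin{proof}
One may assume $P>b$ and, after replacing $Q$ by a fixed power, that $Q$ is large.
Set $g:=b-n$ and $t:=\lfloor n/Q^4\rfloor$, so that $2n/Q\leq\eta n\leq g\leq n$.
If $t\geq1$, then $\e P/t\leq\e^Q$, and Lemma~\ref{lem:hash} with
$d=8\lceil Q\rceil$ gives a matrix $E$ with at most $CQt\leq g/2$ rows. If $t=0$,
let $E$ have no rows. Call a unit vector $x$ in one of the subspaces \emph{spread}
if $\norm{Ex}<\frac14$. Such a vector has norm at least $\frac13$ outside its $t$
largest entries, so it has $t+1$ entries of modulus at least $1/(3Qn)$.

There remain $b'\in[n+g/2,2n]$ rows. Let each column select
$\Delta:=\lceil Q^7\rceil$ of them independently and uniformly. The probability
that some $t+1$ columns miss some set of at least $g/8$ rows is at most
\[
 \left(\frac{\e P}{t+1}\right)^{t+1}4^n\exp\left(-\frac{\Delta(t+1)g}{16n}\right)
 \leq\exp\left((t+1)\left(Q+2Q^4-Q^6/8\right)\right)<1 .
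\]
Fix a selection for which this does not happen. Let $G'$ have independent entries,
uniform on $[-1,1]$, at the selected positions and zeros elsewhere. Then
$\norm{G'}\leq\Delta$.

For spread $x$ the entries of $G'x$ are independent, and at least $b'-g/8$ of them
have density at most $3Qn/2$. If $\norm{G'x}\leq\alpha$, at least $n+g/4$ of these
have modulus at most $8\alpha/g$. For $12Q^2\alpha\leq1$ this has probability at
most $4^n(12Q^2\alpha)^{n+g/4}$. The set of spread vectors contains an
$\frac\alpha{2\Delta}$-net with at most $Q^n(5\Delta/\alpha)^n$ elements. The union
bound over the net is at most $Q^{Cn}\alpha^{g/4}$, which is less than one for
$\alpha=Q^{-5C/\eta}$. Hence some $G'$ has $\norm{G'x}\geq\alpha/2$ for all spread
$x$. Stack $E/2$ and $G'/(2\Delta)$.
\end{proof}

\section{Graded Tree Transforms}
The nodes of the binary tree of depth $h\geq1$ are the binary words $u$ of length
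$|u|\leq h$. The left and right children of $u$ are $u0$ and $u1$. Vectors
$\mu\in\R^{2^h}$ are indexed by the leaves in lexicographic order, and $\mu_u$ is
the restriction of $\mu$ to the leaves below $u$.

\begin{Definition}
Let $[0,D)$ be divided into half-open intervals with integer endpoints, called
blocks and numbered $0,\dots,J_{\max}$ from left to right. Let $j(i)$ be the number
of the block containing $i$, let $\theta\in(0,1)$ and
$W:=\operatorname{diag}(\theta^{j(i)})$, and let $U_1,\dots,U_h\in\R^{D\times D}$
be invertible. The corresponding tree transform assigns to $\mu$ the states
$y_u:=(\mu_u,0,\dots,0)\in\R^D$ at the leaves and
\[
 w_u:=y_{u0}+U_{|u|+1}y_{u1},\qquad y_u:=Ww_u\qquad\text{for }|u|<h .
\]
\end{Definition}

\begin{Definition}
Let $\eta\in(0,1]$, let $k\geq\max\{2,h/\eta\}$ be a power of two and
$\Lambda\geq k$. The transform is $(k,\eta,\Lambda)$-graded for the cost $c$ if
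$\norm{U_\ell^{\pm1}}\leq\Lambda$ for all $\ell$ and there are right endpoints of
blocks $f(0)\leq\dots\leq f(k)=D$ with $f(i)\leq(1+\eta)i+1$ such that
\begin{equation}\label{eq:G}
 \norm{y_{u0}}+\norm{y_{u1}}\leq\Lambda\norm{\Pi_{f(c(\mu_u))}w_u}
 \quad\text{whenever }|u|<h\text{ and }c(\mu_u)\leq k .
\end{equation}
\end{Definition}

Set $\delta:=\theta\Lambda^2$. Inequality \eqref{eq:G} at a node implies, at the
same node,
\begin{equation}\label{eq:tail}
 \norm{y_u-\Pi_{f(c(\mu_u))}y_u}\leq\delta\norm{y_u}.
\end{equation}
Indeed, if block $J$ ends at $n=f(c(\mu_u))$, the left side is at most
$\theta^{J+1}\norm{w_u}\leq\theta^{J+1}\Lambda^2\norm{\Pi_nw_u}\leq\delta\norm{y_u}$.
At leaves \eqref{eq:tail} is trivial. The next theorem shows that it is enough to
handle costs of the order of the depth.

\begin{Theorem}[From Transforms to Measurement Matrices]\label{thm:matrix}
There is an absolute constant $C_1\geq5$ with the following property. Let a
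transform of depth $h$ with $\theta\leq\Lambda^{-C_1/\eta}$ be
$(k,\eta,\Lambda)$-graded for $c$. Let $s\geq1/\eta$ be real and $N\leq2^h\eta s$.
Then there is a matrix $A$ with at most $(1+16\eta)s$ rows and $\norm A\leq1$ such
that
\[
 \norm{A\mu}\geq\theta^{3h(J_{\max}+1)}\norm\mu
 \quad\text{for all }\mu\in\R^N\text{ with }c(\mu)\leq s .
\]
\end{Theorem}
\begin{proof}
Pad $\mu$ with zeros and place it on the leaves of
$\lceil\eta s\rceil\leq2\eta s$ consecutive trees. Set
$\varepsilon:=\theta^{J_{\max}+1}$ and $\Phi\mu:=(\varepsilon^{|u|}y_u)_u$, where
$u$ runs through all nodes of this forest. Then
\begin{equation}\label{eq:Phi}
 \varepsilon^h\norm\mu\leq\norm{\Phi\mu}\leq(2\Lambda)^h\norm\mu,\qquad
 \varepsilon\norm{w_u}\leq\theta\norm{y_u}.
\end{equation}
It will be shown that $\Phi\mu$ is close to one of few subspaces of dimension
about $s$.

Call $u$ \emph{heavy} if $c(\mu_u)>k$ and there are more than $k$ leaves below $u$,
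and \emph{light} otherwise. Ancestors of heavy nodes are heavy, and by
\eqref{eq:cost} there are at most $hs/k\leq\eta s$ heavy nodes. So the set
$\mathcal T$ of all roots and all children of heavy nodes has at most $4\eta s$
elements. Set $c_u:=\min\{c(\mu_u),k\}$. As $f(k)=D$, every $y_u$ is within
$\delta\norm{y_u}$ of $\R^{f(c_u)}$. If $u$ is light and not a leaf, then
\eqref{eq:G} applies to $\mu$ or to $-\mu$ and gives
\begin{equation}\label{eq:light}
 \varepsilon(\norm{y_{u0}}+\norm{y_{u1}})\leq\Lambda\theta\norm{y_u}.
\end{equation}

For heavy $u$ set $X_u:=\R^{f(c_{u0})}\times\R^{f(c_{u1})}$ and
$V(x_0,x_1):=x_0+U_{|u|+1}x_1$. Let $r_u:=D$ if $u$ has a heavy child and $r_u:=k$
otherwise. The claim is that $\norm x\leq2\Lambda\norm{Vx}$ on an
$r_u$-dimensional subspace of $X_u$. In the first case take the factor of a heavy
child. In the second case $c_{u0}+c_{u1}\geq k$ by \eqref{eq:cost}, and each child
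has at least $k$ leaves because $k$ is a power of two. Choose $k_a\leq c_{ua}$
leaves below $ua$ with $k_0+k_1=k$. For any vector supported on these leaves, let
$x$ be the pair of its states at $u0,u1$ and $x'$ the truncation of $x$ to $X_u$.
The second part of \eqref{eq:cost} makes \eqref{eq:G} and \eqref{eq:tail}
applicable, so $\norm x\leq\Lambda\norm{Vx}$ and $\norm{x-x'}\leq\delta\norm x$.
Hence $\norm{x'}\leq\norm x\leq2\Lambda\norm{Vx'}$. Repeated use of \eqref{eq:G}
shows that $x=0$ only for the zero vector. So the vectors $x'$ form the claimed
subspace.

It follows that the $r_u$-th largest singular value of $V|_{X_u}$ is at least
$1/(2\Lambda\sqrt D)$. Let $Z_u$ be the orthogonal complement in $X_u$ of the first
$r_u$ right singular vectors, chosen depending only on $|u|,c_{u0},c_{u1},r_u$.
Then $\dist(x',Z_u)\leq3D\Lambda\norm{Vx'}$ on $X_u$. For the pair
$x=(y_{u0},y_{u1})$ belonging to $\mu$ this yields
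\begin{equation}\label{eq:heavy}
 \dist(x,Z_u)\leq\delta\norm x+3D\Lambda(\norm{w_u}+\Lambda\delta\norm x).
\end{equation}

Let $Z$ be the product of the spaces $\R^{f(c_u)}$ at the roots, $Z_u$ at the pairs
of children of heavy nodes $u$, and $\{0\}$ elsewhere. Summing \eqref{eq:light} and
\eqref{eq:heavy} with the weights of $\Phi$ and using \eqref{eq:Phi} gives
\[
 \dist(\Phi\mu,Z)\leq CD\Lambda^4\theta\norm{\Phi\mu}.
\]
The light nodes of $\mathcal T$ have disjoint sets of leaves, and at most $s/k$
heavy nodes have no heavy child. Therefore
\[
 \dim Z=\sum_{u\in\mathcal T\text{ light}}f(c_u)+\sum_{u\text{ heavy}}(D-r_u)
 \leq(1+\eta)s+4\eta s+(\eta k+1)\frac sk\leq(1+7\eta)s .
\]
The space $Z$ is determined by listing $\mathcal T$ in depth-first order and
recording for each node either ``heavy'' or $c_u$. So there are at most
$(k+3)^{4\eta s}$ such spaces. Each is supported on at most $4\eta sD$ out of at
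most $2^{h+2}\eta sD$ coordinates.

Since $h,1/\eta\leq k\leq\Lambda$ and $D\leq3\Lambda$, Lemma~\ref{lem:compress}
applies with $n=\lfloor(1+7\eta)s\rfloor$ and $Q=\Lambda^C$. Its matrix $G$ has at
most $(1+16\eta)s$ rows. For large $C_1$ one gets
\[
 \norm{G\Phi\mu}\geq(\Lambda^{-C/\eta}-CD\Lambda^4\theta)\norm{\Phi\mu}
 \geq\theta\norm{\Phi\mu}.
\]
By \eqref{eq:Phi} the matrix $A:=(2\Lambda)^{-h}G\Phi$ has the required properties.
\end{proof}

\section{The Sign Variation Case}
The \emph{moment transform} has $D=K$ blocks of length one, $\theta\leq\frac18$ and
$U_\ell=B:=\left(\binom i{i'}\right)_{0\leq i,i'<K}$. Note that
$\norm{B^{\pm1}}\leq2^K$. For a leaf $z$ below $u$ set
$t_u(z):=\sum_{r=1}^{h-|u|}\theta^rz_{|u|+r}\in[0,\frac17]$, which is increasing in
$z$. Below the child $ua$ one has $t_u=\theta(a+t_{ua})$, so the binomial theorem
gives
\[
 y_{u,i}=\sum_z\mu_z\,t_u(z)^i .
\]

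\begin{Lemma}\label{lem:moment}
If $|u|<h$ and $\var(\mu_u)\leq n<K$, the moment transform satisfies
$\norm{y_{u0}}+\norm{y_{u1}}\leq C^K\norm{\Pi_{n+1}w_u}$.
\end{Lemma}
\begin{proof}
The vector $w_u$ consists of the moments of the measure $\nu$ with weights $\mu_z$
at the points $t_u(z)/\theta\in[0,\frac17]\cup[1,\frac87]$. Let $g$ be the
polynomial with a simple zero at the last support point before each sign change
and with leading coefficient $\pm1$ chosen so that $g\nu\geq0$. Its degree is at
most $n$. Let $a\in\{0,1\}$ and $\zeta\in\mathbb C$ with $|\zeta-a|=\frac12$. Then
$\zeta$ has distance at least $\frac13$ from the support, so
$|g(\zeta)|\geq3^{-K}$, and
\[
 g(\zeta)\int\frac{d\nu(t)}{\zeta-t}
 =\int\frac{g(\zeta)-g(t)}{\zeta-t}\,d\nu(t)+\int\frac{g(t)}{\zeta-t}\,d\nu(t).
\]
The first integrand on the right is a polynomial in $t$ of degree less than $n$
with coefficients bounded by $C^K$. The second integral has modulus at most
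$3\int g\,d\nu$. Hence
$|\int(\zeta-t)^{-1}d\nu(t)|\leq C^K\norm{\Pi_{n+1}w_u}$. By Cauchy's formula,
multiplying this integral by $(\zeta-a)^i$ and integrating over the circle gives
$2\pi\mathrm i\,y_{ua,i}$.
\end{proof}

\begin{Corollary}[Matrices for Few Sign Changes]\label{cor:var}
Let $\beta\in(0,\frac12]$ and $b,P\in\mathbb N$ with $b\geq32/\beta$. There is
$H\in\R^{b\times P}$ with $\norm H\leq1$ and
\[
 \norm x\leq\exp\left((\beta^{-1}\ln3P)^C\right)\norm{Hx}
 \quad\text{whenever }\var(x)\leq(1-\beta)b .
\]
\end{Corollary}
\begin{proof}
Set $\eta:=\beta/16$, $s:=(1-\beta)b$ and $h:=\lceil\log_22P\rceil$. Let
$k\in[h/\eta,2h/\eta)$ be a power of two and $K:=k+1$. By Lemma~\ref{lem:moment}
the moment transform is $(k,\eta,\Lambda)$-graded for $\var$ with $f(i)=i+1$ and
$\Lambda=C^K$. Apply Theorem~\ref{thm:matrix} with $\theta=\Lambda^{-C_1/\eta}$.
\end{proof}

\section{The Signed Kernel Condition Case}\label{sec:skc}
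The moment transform needs about $k$ blocks, and every block costs a factor
$\theta$ per level. In this section the number of blocks and $\ln\Lambda$ are both
made polylogarithmic in $k$. The matrices of Corollary~\ref{cor:var} are used along
the levels of the tree. Their number of columns is then so small that their loss
is affordable.

\subsection{Construction of the Transform}
Fix $h\in\mathbb N$ and $\eta\in(0,1]$. Set $q:=\lceil\log_2(h/\eta)\rceil$, let
$p\geq32$ be the least power of two with $p\geq16(q+2)/\eta$, and set
\[
 K:=p^3,\qquad k:=2^qK,\qquad\lambda:=1+4/p,\qquad\rho_r:=\lambda^{2r+1}.
\]
The half-line is divided into blocks, and the blocks into \emph{pieces}. Each
$[i,i+1)$ with $0\leq i<K$ is a block and a piece. Each $[2^rK,2^{r+1}K)$ with
$r\geq0$ is cut into $p$ equal blocks, and each of these into $p$ equal pieces.
Block $j\geq K$ has length $b_j\geq p^2$ and even endpoints. The pieces are numbered
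from $1$, and $\pi(i)$ is the number of the piece containing $i$.

Set $f(c):=c+1$ for $c<K$. For $2^rK\leq c<2^{r+1}K$ and $c\leq k$ let $f(c)$ be the
right endpoint of the block containing $\lambda\rho_rc$, so that
\begin{equation}\label{eq:f}
 f(c)\leq(1+1/p)\lambda\rho_rc\leq\rho_{r+1}c\leq\e^{\eta/2}c\leq(1+\eta)c .
\end{equation}
Let $D:=f(k)\leq2k$. The interval $[0,D)$ contains at most $2p^3$ pieces. For
$y\in\R^D$ let $y^j$ and $y^{<j}$ be its restrictions to block $j$ and to the
earlier blocks.

With a large absolute constant $C_2$ set
\[
 \gamma:=\exp(-p^{C_2}),\qquad\Lambda:=\gamma^{-5p^6},\qquad
 \theta:=\Lambda^{-C_1/\eta},\qquad\text{so that}\quad
 \theta\leq\delta\leq\gamma^{5p^6}.
\]
A quantity is \emph{tame} if it is bounded by $\exp(p^C)$ with an absolute $C$ that
does not depend on $C_2$, and $\lesssim$ denotes an inequality up to a tame factor.
Only a fixed number of such constants $C$ occurs below. So $C_2$ can be chosen such
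that each occurring tame factor times $\gamma^{1/2}$ is at most $\frac14$. This is
used to absorb small terms.

As $\ln(3hD)\leq Cp$, Corollary~\ref{cor:var} gives for each block $j\geq K$ a
matrix $H^j\in\R^{b_j\times hD}$ with
\begin{equation}\label{eq:H}
 \norm{H^j}\leq1,\qquad\norm x\lesssim\norm{H^jx}
 \quad\text{whenever }\var(x)\leq(1-1/p)b_j .
\end{equation}
Its columns $H^j_{\ell,i}$ are indexed lexicographically by $1\leq\ell\leq h$ and
$0\leq i<D$. Define $(Fy)_i:=y_i+2y_{i+1}$ for $i\leq K-2$ and $(Fy)_i:=y_i$
otherwise. Finally, define $U_\ell$ by
\[
 \Pi_KU_\ell y:=B\Pi_Ky,\qquad(U_\ell y)^j:=y^j+G_\ell^jy,\qquad
 G^j_\ell y:=\sum_{i:\,j(i)<j}\gamma^{j\pi(i)}(Fy)_i\,H^j_{\ell,i}\qquad(j\geq K).
\]
The vector $G^j_\ell y$ depends only on $y^{<j}$, so $U_\ell$ is block lower
triangular. It differs from $B\oplus\mathrm{Id}$ by at most $6\gamma^K$ in norm.
Hence $U_\ell^{\pm1}$ has norm at most $2^{K+1}$, and so has $F^{\pm1}$. The first
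$K$ coordinates of all states are those of the moment transform.

\subsection{Gradedness of the Transform}
\begin{Theorem}\label{thm:graded}
This transform is $(k,\eta,\Lambda)$-graded for the cost $\nega$.
\end{Theorem}
The proof follows the child of larger cost. The states of the subtrees leaving this
path form a sequence with few sign changes. This sequence is cut into intervals,
and each block $j\geq K$ controls one interval.

\begin{proof}
Write $c(v):=\nega(\mu_v)$. Inequality \eqref{eq:G} is proven by induction from the
leaves upwards. The only hypothesis used is \eqref{eq:tail} at the proper
descendants of $u$, so tame factors do not accumulate. If $c:=c(u)<K$, then
Lemma~\ref{lem:moment} bounds the first $K$ coordinates of $y_{u0}$ and $y_{u1}$,
and \eqref{eq:tail} bounds the others.

Now let $2^rK\leq c<2^{r+1}K$ with $c\leq k$. Set $\rho:=\rho_r$ and let $J$ be the
block ending at $f(c)$. Put $v_0:=u$. Let $v_\ell$ be a child of $v_{\ell-1}$ of
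largest cost and $u_\ell$ the other child, and stop at the first $m$ with
$c(v_m)<K$. Then $c_\ell:=c(u_\ell)\leq\min\{c(v_\ell),c/2\}$. Shift the numbering
of the levels so that $U_\ell$ is the matrix used at $v_{\ell-1}$, and write
$w_\ell:=w_{v_{\ell-1}}$ and $x_\ell:=y_{u_\ell}$. Let $\zeta_\ell$ be the state of
the right child of $v_{\ell-1}$.

\medskip\noindent\emph{Step 1: Elimination of the path.}
For $\ell<m$ set $\xi_\ell:=x_\ell$ if $u_\ell$ is a right child and
$\xi_\ell:=-U_\ell^{-1}x_\ell$ if it is a left child. Then $\zeta_\ell-\xi_\ell$ is
$0$ or $U_\ell^{-1}w_\ell$. For $j\geq K$, triangularity and
$w_{\ell+1}=W^{-1}y_{v_\ell}$ give
\begin{equation}\label{eq:rec}
 \norm{(\zeta_\ell-\xi_\ell)^{<j}}\lesssim\norm{w_\ell^{<j}},\qquad
 \norm{w_{\ell+1}^{<j}}\lesssim\theta^{1-j}
 \left(\norm{w_\ell^{<j}}+\norm{\xi_\ell}\right).
\end{equation}

For $\ell=m$ set $f_a:=c(v_{m-1}a)+1\leq K$, so that $f_0+f_1=c(v_{m-1})+2>K$. The
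map $V:\R^{f_0}\times\R^{f_1}\to\R^K$, $V(\xi',\xi):=\xi'+B\xi$, is onto. Indeed, a
functional annihilating its range is a polynomial of degree less than $K$ with
zeros of order $f_0$ at $0$ and $f_1$ at $1$. The matrix of $V$ has integer entries
bounded by $2^K$ and at most $2K$ columns, so by Cramer's rule it has a tame right
inverse. Let $y$ be the pair of states of the children of $v_{m-1}$. By
\eqref{eq:tail} there is $(-B\xi_m,\xi_m)\in\ker V$ whose distance from $y$ is
$\lesssim\norm{\Pi_Kw_m}+\delta\norm y$. Absorbing $\delta\norm y$ gives, for
$j\geq K$,
\begin{equation}\label{eq:end}
 \norm y\lesssim\norm{\xi_m}+\norm{\Pi_Kw_m},\qquad
 \norm{\zeta_m-\xi_m}+\norm{x_m^j}+\norm{y_{v_m}^j}
 \lesssim\norm{\Pi_Kw_m}+\delta\norm{\xi_m}.
\end{equation}

Let $K\leq j\leq J$. Unrolling the transform along the path gives
\[
 w_1^j=\theta^{j(m-1)}y_{v_m}^j
 +\sum_{\ell=1}^m\theta^{j(\ell-1)}\left(x_\ell^j+G^j_\ell\zeta_\ell\right).
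\]
Multiplying the second inequality in \eqref{eq:rec} by $\theta^{j\ell}$, summing
and absorbing yields
\[
 \sum_{\ell=1}^m\theta^{j(\ell-1)}\norm{w_\ell^{<j}}
 \lesssim\norm{w_1^{<j}}+\theta\sum_{\ell=1}^m\theta^{j(\ell-1)}\norm{\xi_\ell}.
\]
Let $\mathcal L_j$ be the set of $\ell<m$ for which block $j$ lies in
$[0,f(c_\ell))$. For the other $\ell<m$ one has
$\norm{x_\ell^j}\lesssim\delta\norm{\xi_\ell}$ by \eqref{eq:tail}. Together with
\eqref{eq:rec} and \eqref{eq:end} this shows
\begin{equation}\label{eq:row}
 \Big\|\sum_{\ell=1}^m\theta^{j(\ell-1)}G_\ell^j\xi_\ell\Big\|
 \lesssim\norm{\Pi_{f(c)}w_1}
 +\delta\sum_{\ell=1}^m\theta^{j(\ell-1)}\norm{\xi_\ell}
 +\sum_{\ell\in\mathcal L_j}\theta^{j(\ell-1)}\norm{\xi_\ell}.
\end{equation}

\medskip\noindent\emph{Step 2: Selection of the relevant coordinates.}
Set $\chi_\ell:=F\xi_\ell$. Sets $I_\ell$ of coordinates are now chosen such that
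\begin{equation}\label{eq:rel}
 |\chi_{\ell,i}|\lesssim\sum_{i'\in I_\ell:\,\pi(i')<\pi(i)}|\chi_{\ell,i'}|
 \quad\text{for all }i\notin I_\ell .
\end{equation}

(a) Let $\ell<m$ and $c_\ell\geq K$. Set $n_\ell:=f(c_\ell)$ and
$I_\ell:=\{0,\dots,n_\ell-1\}$. Since $n_\ell\geq K$ is an endpoint of a block,
\eqref{eq:tail} and triangularity give
$\norm{\chi_\ell}\lesssim\norm{\Pi_{n_\ell}x_\ell}\lesssim\norm{\Pi_{n_\ell}\chi_\ell}$,
which proves \eqref{eq:rel}. As $c_\ell<2^rK$, \eqref{eq:f} gives
$n_\ell\leq\rho c_\ell$.

(b) Let $\ell<m$ and $c_\ell<K$. Set $n_\ell:=c_\ell\leq K-2$. For $i\leq K-2$,
\[
 \chi_{\ell,i}=\sum_z\mu_z\,|1+2t_z|\,t_z^i ,
\]
where $z$ runs through the leaves below $u_\ell$, with $t_z:=t_{u_\ell}(z)$ for a
right child and $t_z:=t_{u_\ell}(z)-1$ for a left child. In the latter case
$1+2t_z<0$ cancels the minus sign in $\xi_\ell$, which is the purpose of $F$. Let
$g$ be the monic polynomial of degree $n_\ell/2$ vanishing at the $t_z$ with
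$\mu_z<0$. Then $\sum_z\mu_z|1+2t_z|g(t_z)^2\geq0$, and so
\begin{equation}\label{eq:top}
 \chi_{\ell,n_\ell}\geq-2^K\norm{\Pi_{n_\ell}\chi_\ell}.
\end{equation}
On $\R^{n_\ell+1}$ the map $x_\ell\mapsto\Pi_{n_\ell+1}\chi_\ell$ is
$x\mapsto(x_i+2x_{i+1})_i$ for a right child. For a left child it is
$x\mapsto(x_i-2x_{i+1})_i$ followed by the leading section of $B^{-1}$. Both maps
have tame inverses, so \eqref{eq:tail} gives
$\norm{\chi_\ell}\lesssim\norm{\Pi_{n_\ell+1}\chi_\ell}$. Set
$I_\ell:=\{0,\dots,n_\ell\}$ if $\chi_{\ell,n_\ell}\geq0$ and
$I_\ell:=\{0,\dots,n_\ell-1\}$ otherwise. By \eqref{eq:top}, \eqref{eq:rel} holds in
both cases.

(c) The vector $\chi_m$ lies in $\{F\xi:(\xi',\xi)\in\ker V\}\subset\R^K$. This
space has dimension at most $c(v_{m-1})+2-K$ and is spanned by tame integer
vectors. Let $I_m$ be the set of pivots of its reduced echelon basis. By Cramer's
rule this basis has tame entries. So every other coordinate is a tame combination
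of earlier pivot coordinates, which is \eqref{eq:rel}.

\medskip\noindent\emph{Step 3: Distribution to the blocks.}
Order $I:=\{(\ell,i):i\in I_\ell\}$ lexicographically. For $\ell<m$ give $(\ell,i)$
the address
\[
 \ad(\ell,i):=\rho c(v_\ell)+n_\ell-i\in[\rho c(v_\ell),\rho c(v_{\ell-1})].
\]
Give the elements with $\ell=m$, from the last to the first, the addresses
$K,K+1,\dots$. These are at most $c(v_{m-1})+1\leq\rho c(v_{m-1})$. Thus the
addresses lie in $[K,\rho c]$ and do not increase along $I$. Let $\phi(\ell,i)$ be
the block containing $\lambda\ad(\ell,i_0)$, where $i_0\in I_\ell$ is the first
coordinate of the piece of $i$. Then $\phi:I\to\{K,\dots,J\}$ does not increase
along $I$ and is constant on each piece of a level.

If $\ell\in\mathcal L_j$, then case (a) applies to $\ell$, and all elements of
level at most $\ell$ have address at least
$\rho c(v_\ell)\geq\rho c_\ell\geq f(c_\ell)$. Hence
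\begin{equation}\label{eq:later}
 \ell\in\mathcal L_j\quad\Longrightarrow\quad j<J\ \text{ and }\
 \phi(\ell',i)>j\text{ for all }(\ell',i)\in I\text{ with }\ell'\leq\ell .
\end{equation}
In particular $j(i)<\phi(\ell,i)$ on $I$, which is trivial for $i<K$.

Next it is shown that
\begin{equation}\label{eq:var}
 \var\left((\chi_\alpha)_{\phi(\alpha)=j}\right)\leq(1-1/p)b_j .
\end{equation}
Call $(\ell,i)\in I$ \emph{free} unless $\ell<m$ and $i=n_\ell$. The entries that
are not free are non-negative. Addresses of distinct free elements differ by at
least one. The pieces assigned to $j$ lie in earlier blocks and have length at most
$b_j/p$. So at most
\[
 b_j/\lambda+b_j/p+1\leq(1-2/p)b_j+1
\]
free elements are assigned to $j$. All $n_\ell$ are even and $\phi^{-1}(j)$ is an
interval of $I$. Hence these free elements split into adjacent pairs and at most
three single elements, one at each end of the interval and one at level $m$. Each
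pair or single element contains the start of at most one maximal run of negative
entries, and each run causes at most two sign changes. So the left side of
\eqref{eq:var} is at most $(1-2/p)b_j+4\leq(1-1/p)b_j$.

\medskip\noindent\emph{Step 4: Separation of the blocks.}
Set $t_{\ell,i}:=\theta^{\ell-1}\gamma^{\pi(i)}$. In lexicographic order these
numbers shrink at least by the factor $\gamma$ from each piece to the next, also
across levels. By the definition of $G_\ell^j$,
\[
 \sum_{\ell=1}^m\theta^{j(\ell-1)}G^j_\ell\xi_\ell
 =\sum_{\ell=1}^m\ \sum_{i:\,j(i)<j}t_{\ell,i}^j\,\chi_{\ell,i}\,H^j_{\ell,i}.
\]
Every $\alpha\in\phi^{-1}(j)$ occurs in this sum. So \eqref{eq:H} and
\eqref{eq:var} give
\begin{equation}\label{eq:one}
 \sum_{\alpha\in\phi^{-1}(j)}t_\alpha^j|\chi_\alpha|\lesssim
 \Big\|\sum_{\ell=1}^m\theta^{j(\ell-1)}G_\ell^j\xi_\ell\Big\|
 +\sum_{\alpha\notin\phi^{-1}(j)}t_\alpha^j|\chi_\alpha| ,
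\end{equation}
where the last sum includes the pairs $\alpha=(\ell,i)$ with $\ell\leq m$ outside
$I$.

Define weights by $\omega_J:=1$ and, for $K\leq j<J$,
\[
 \omega_j:=\sigma_j\omega_{j+1},\qquad
 \sigma_j:=\gamma^{-1/2}\max\left(\{\gamma\theta^m\}\cup
 \{t_\alpha:\alpha\in I,\ \phi(\alpha)\leq j\}\right)\leq1 .
\]
Set $\Omega(t):=\max_{K\leq j\leq J}\omega_jt^j$. For $\alpha\in I$ one has
$t_\alpha\leq\gamma^{1/2}\sigma_j$ if $j\geq\phi(\alpha)$ and
$\sigma_j\leq\gamma^{1/2}t_\alpha$ if $j<\phi(\alpha)$. The quotient of
$\omega_{j+1}t^{j+1}$ and $\omega_jt^j$ is $t/\sigma_j$, so
\begin{equation}\label{eq:env}
 \omega_jt_\alpha^j=\Omega(t_\alpha)\ \text{ for }j=\phi(\alpha),\qquad
 \omega_jt_\alpha^j\leq\gamma^{1/2}\Omega(t_\alpha)\ \text{ for }j\neq\phi(\alpha).
\end{equation}
For $\ell\in\mathcal L_j$, \eqref{eq:later} gives $\sigma_j\leq\theta^\ell$ and thus
\begin{equation}\label{eq:diag}
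 \omega_j\theta^{j(\ell-1)}\leq\theta\,\omega_{j+1}\theta^{(j+1)(\ell-1)}
 \leq\theta\,\Omega(\theta^{\ell-1}).
\end{equation}

Put $X:=\sum_{\alpha\in I}\Omega(t_\alpha)|\chi_\alpha|$ and
$Y:=\sum_{\ell=1}^m\Omega(\theta^{\ell-1})\norm{\xi_\ell}$. Since
$\Omega(\gamma t)\leq\gamma\Omega(t)$ and $J,\pi(i)\leq2p^3$, \eqref{eq:rel} implies
\[
 \sum_{\alpha\notin I}\Omega(t_\alpha)|\chi_\alpha|\lesssim\gamma X,\qquad
 Y\lesssim\gamma^{-4p^6}X .
\]
Insert \eqref{eq:row} into \eqref{eq:one}, multiply by $\omega_j\leq1$ and sum over
$j$. With \eqref{eq:env} and \eqref{eq:diag} one obtains
\[
 X\lesssim\norm{\Pi_{f(c)}w_1}+\gamma^{1/2}X+\delta Y
 \lesssim\norm{\Pi_{f(c)}w_1}+\gamma^{1/2}X .
\]
The last term is absorbed. As $\Omega(1)=1$, it follows that
$\norm{\xi_1}\leq Y\lesssim\gamma^{-4p^6}\norm{\Pi_{f(c)}w_1}$.

If $m>1$, then $\norm{x_1}\lesssim\norm{\xi_1}$, and \eqref{eq:tail} and
triangularity give
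$\norm{y_{v_1}}\leq2\norm{\Pi_{f(c)}y_{v_1}}\lesssim\norm{\Pi_{f(c)}w_1}+\norm{x_1}$.
If $m=1$, use \eqref{eq:end} instead. In both cases
$\norm{y_{u0}}+\norm{y_{u1}}\lesssim\gamma^{-4p^6}\norm{\Pi_{f(c)}w_u}$, which
implies \eqref{eq:G} with $\Lambda=\gamma^{-5p^6}$.
\end{proof}

\section{Bound for the Complexity Constant}
\begin{Theorem}[Nearly Optimal Robustness for $M\geq(2+\eta)S$]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eta\in(0,1]$
and $M,N,S\in\mathbb N$ with $S\leq N$ and $M\geq(2+\eta)S$. Set
$R:=1+\frac SM\ln\frac NS$. Then there is $A\in\R^{M\times N}$ with $\norm A\leq1$
and
\[
 \exp\left(-R\left(\frac{\ln3R}\eta\right)^C\right)
 \leq\tau(A)\leq\tau_\kappa\leq C\exp\left(-\frac R2\right).
\]
\end{Theorem}
\begin{proof}
The last inequality follows from \eqref{eq:packing} for $R\geq4$ and from
$\tau_\kappa\leq1$ otherwise. For the first one set $L:=1+\ln(N/S)$. To begin with,
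a matrix with at most $(2+\eta)S$ rows, norm at most one and
\begin{equation}\label{eq:first}
 \ln\frac1{\tau(A)}\leq L\,(\eta^{-1}\ln3L)^C
\end{equation}
is constructed. Since $\ln3>1$, constant factors can be moved into the exponent $C$.

If $S<16/\eta$, take the moment transform with $K=2S+1$, $\theta=\frac18$ and
$h=\lceil\log_22N\rceil$, and let $A\mu$ be half the state of the root. This uses
$2S+1$ rows. That may exceed $(2+\eta)S$, but it is at most $\min\{M,3S\}$, which is
all that is needed below. One has $\norm A\leq1$, and applying
Lemma~\ref{lem:moment} at every node gives $\tau(A)\geq C^{-Kh}$. This implies
\eqref{eq:first}.

If $S\geq16/\eta$, set $\eta':=\eta/32$, $s:=2S\geq1/\eta'$ and
$h:=\lceil\log_2(N/(\eta'S))\rceil\leq CL/\eta$. Apply Theorem~\ref{thm:graded} and
Theorem~\ref{thm:matrix} with $\eta'$. The matrix has at most
$(1+16\eta')s=(2+\eta)S$ rows. Since $J_{\max}+1\leq2p^3$ and
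$\ln(1/\theta)\leq p^C$, it satisfies $\ln(1/\tau(A))\leq hp^C$. Now
$p\leq C\eta^{-1}\ln(h/\eta')$ gives \eqref{eq:first}.

If $M<24S$, then $L\leq24R$ and the proof is complete. Otherwise set
$d:=\lfloor M/(3S)\rfloor\geq8$ and $n:=\lceil2^9S(\e N/S)^{8/d}\rceil$, so that
$1+\ln(n/S)\leq CR$. Take $E_1,\dots,E_d$ from Lemma~\ref{lem:hash} with $t=S$ and
$P=N$. Take $A_0\in\R^{3S\times n}$ from \eqref{eq:first} with $\eta=1$, and set
$A:=\frac1d(A_0E_r)_{r\leq d}$. This matrix has at most $M$ rows and norm at most
one.

Let $v$ be negative exactly on $T$, where $\#T\leq S$. Each $E_r$ preserves the sum
of the entries, so $\norm{v|_{T^c}}-\norm{v|_T}\leq\norm{Ev}$. With
Lemma~\ref{lem:hash} this gives $\norm{v|_T}\leq5\norm{Ev}$ and
$\norm v\leq11\norm{Ev}$. Every $E_rv$ has at most $S$ negative entries. Hence
\[
 \norm{Av}\geq\tau(A_0)\norm{Ev}\geq\tfrac1{11}\tau(A_0)\norm v ,
\]
and \eqref{eq:first} for $A_0$ finishes the proof.
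\end{proof}

\begin{Corollary}[Recovery, Complex Matrices and Margins]
Let $A$ be the matrix of Theorem~\ref{thm:main} and
$\Gamma:=\exp(R(\eta^{-1}\ln3R)^C)$.
\begin{enumerate}
\item For all $x\in\R^N_+$, all $S$-sparse $x'\in\R^N_+$ and all $y\in\R^M$, every
minimizer $x^\#$ of $\norm{Az-y}$ over $z\in\R^N_+$ satisfies
\[
 \norm{x^\#-x}\leq(1+\Gamma)\norm{x-x'}+2\Gamma\norm{y-Ax}.
\]
\item There is a complex matrix with $\lceil M/2\rceil$ rows, norm at most one and
robustness constant at least $1/(\sqrt2\,\Gamma)$.
\item There are $N$ Euclidean unit vectors in $\R^M$ such that any $S$ of them are
separated from the others by a hyperplane through the origin with margin at least
$1/(\sqrt M\,\Gamma)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
As in \cite[Theorem~2.6]{ZJ}, the vector $x^\#-x'$ has at most $S$ negative entries
and $\norm{A(x^\#-x')}\leq2\norm{y-Ax}+\norm{x-x'}$. This gives the first claim. For
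the second, use the rows of $A$ in pairs as real and imaginary parts. For the
third, change the signs of any $S$ columns of $A$. The convex hull of the resulting
columns has Euclidean distance at least $\tau(A)/\sqrt M$ from the origin, so its
nearest point is the normal of a hyperplane with this margin. The columns have
Euclidean norm at most one, and normalizing them does not decrease the margin.
\end{proof}

\begin{Remark}
For fixed $N/S$ and fixed $M/S>2$ the amplification is bounded independently of the
dimension. With $L=1+\ln(N/S)$ and $M\geq3S(\ln3L)^C$, Theorem~\ref{thm:main} for
$\eta=1$ gives $\ln(1/\tau(A))\leq(\ln3L)^C+L/3$, which yields the last row of
Table~\ref{tab}.
\end{Remark}

The matrices above are obtained by the probabilistic method, and the constants are
too large for numerical use. Two questions remain. The first is whether the factor
$(\ln3R)^C$ can be removed, which would make \eqref{eq:packing} sharp up to the
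constant in the exponent. The second is the size of $\tau_\kappa$ at exactly
$M=2S+1$, where Theorem~\ref{thm:main} requires $\eta\leq1/S$ and does not improve
on moment matrices.

\end{document}
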